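\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Non-Normal Diffusion Limits by Dyadic Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Structured Invariance Principle of Li (2024) says that the random walk behind a diffusion model has the same small-step limit whether or not its increments are Gaussian. We give a short proof from first principles. It is Lindeberg's proof of the ordinary central limit theorem with one change: the test functional is smoothed by shifting the path a small random amount on every dyadic block of time. The proof needs no tightness argument, maximal inequality or embedding, and it quotes no central limit theorem, functional or otherwise. It uses third moments in place of fourth moments, and it bounds the effect of changing the increment distribution at any finite number of steps.
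\end{abstract}

\section{Introduction}

A diffusion model \cite{ho,song} draws a sample by taking many small random steps, usually Gaussian ones. Li \cite{li} proposed models with Laplace and uniform steps, and based them on an invariance principle: as the step size shrinks, the law of the whole trajectory forgets everything about the steps except their means and covariances. The theorem contains a version of Donsker's theorem, and its proof in \cite{li} follows the classical plan of establishing tightness and identifying the finite dimensional distributions.

In this paper we prove the theorem by exchanging the steps for Gaussian ones, one at a time. This is the method of Lindeberg \cite{lindeberg}, and it needs a smooth test function. Our observation is that smoothness is needed only in the directions in which one step moves the accumulated noise. Any Lipschitz functional of the path can be smoothed in those directions at a logarithmic cost, because an integer $T$ has about $\log_2 T$ binary digits. Convergence of whole paths then takes little more work than convergence at a single time.

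\section{Background}

We consider the It\^o stochastic differential equation (SDE)
\begin{equation}
\mathrm{d}\bx=\bff(\bx,t)\dd t+g(t)\dd\bw,\qquad \bx(0)=\bx_0,\qquad 0\le t\le 1,
\label{eq:sde}
\end{equation}
where $\bw$ is a standard Wiener process in $\R^d$, independent of $\bx_0$. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|$ for the supremum norm of a path or of a finite sequence of vectors.

Paths belong to the space $D$ of c\`adl\`ag functions $[0,1]\to\R^d$. The only fact about weak convergence that we use is the portmanteau theorem \cite[Theorem 13.16]{klenke}: Borel random elements $X_T$ of a metric space converge in distribution to $X$ if and only if
\begin{equation}
\E\varphi(X_T)\to\E\varphi(X)\quad\text{for every bounded $1$-Lipschitz function $\varphi$.}
\label{eq:port}
\end{equation}
We check this for the uniform metric on $D$. The Skorokhod metric is no larger, so convergence in the Skorokhod topology follows. Every random path below takes its values in a finite dimensional subspace of $D$ or in the continuous functions, so it is Borel for either metric.

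\section{Convergence of Non-Normal Random Walks by Replacement}

Invariance principles go back to Erd\H{o}s and Kac \cite{ek} and Donsker \cite{donsker}, and Prokhorov \cite{prokhorov} treated steps that are not identically distributed. For additive noise, it is standard that Gr\"onwall's inequality carries such a result over to an equation with drift; see, e.g., \cite{ptw}. Choi and Fan \cite{choifan} apply this reduction to diffusion models, and quote the Skorokhod embedding or the Koml\'os--Major--Tusn\'ady coupling \cite{kmt} for the noise. We use the reduction too. It leaves the main difficulty in place, since the case $\bff=\mathbf{0}$ still has to be proved.

For smooth functionals, that case yields to Lindeberg's method \cite{lindeberg,chatterjee} or to Stein's \cite{barbour}. Further work is then needed to reach weak convergence. Barbour and Janson \cite{bj} do it with a separate criterion, which rests on smooth approximations to the indicators of intersections of balls. Barbour, Ross and Zheng \cite{brz} smooth an arbitrary functional by averaging the path in time and adding Brownian motion, which leaves a tightness term to be bounded. Coutin and Decreusefond \cite{cd} project onto a coarse grid and estimate the fluctuations inside its cells. Like them, we work with the Lipschitz constant of a smoothed second derivative.

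The smoothing noise that we use instead is borrowed from differential privacy. Adding independent noise on dyadic blocks is the idea of the binary tree mechanism \cite{dnpr,css}, and a related construction gives the superregular random walk of \cite{bsv}. The closest argument we know in Gaussian approximation is that of Bonnerjee and Karmakar \cite{bk}. They pass to Haar coordinates at a logarithmic cost and then invoke the martingale coupling theorem of \cite{cmu}. Our contribution is to use dyadic noise as the mollifier in Lindeberg's proof, after which no coupling theorem, convergence criterion beyond Eq.~\eqref{eq:port}, or fluctuation bound is required.

\subsection{Structured Random Walks}

As in \cite{li}, let $t_k=k/T$ and $\Delta_k=t_{k+1}-t_k=1/T$. Other grids are treated in Section~\ref{sec:grids}.

\begin{defn}[Structured Random Walks \cite{li}]
\label{defn:srw}
Let $\bz_0,\dots,\bz_{T-1}$ be random vectors in $\R^d$ with mean zero and identity covariance, independent of each other and of $\bx_0$. The \textbf{structured random walk} that they drive is
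\begin{equation}
\bx_{k+1}=\bx_k+\bff(\bx_k,t_k)\Delta_k+g(t_k)\sqrt{\Delta_k}\,\bz_k,\qquad 0\le k<T.
\label{eq:walk}
\end{equation}
Its c\`adl\`ag extension $\overline{\bx}_T$ is the \emph{step path} through $\bx_0,\dots,\bx_T$, which equals $\bx_k$ on $[t_k,t_{k+1})$ and $\bx_T$ at time $1$.
\end{defn}

The law of $\bz_k$ may depend on both $k$ and $T$. It may be discrete, and the coordinates of $\bz_k$ may be dependent.

\subsection{The Invariance Principle}

The regularity conditions are listed in Appendix~\ref{sec:reg}. In brief, the coefficients are Lipschitz with linear growth, and the $\bz_k$ have bounded third moments.

\begin{thm}[Structured Invariance Principle]
\label{thm:main}
Under the regularity conditions, $\overline{\bx}_T$ converges in distribution to the solution $\bx$ of Eq.~\eqref{eq:sde} as $T\to\infty$. The convergence holds in $D$, for both the uniform and the Skorokhod metric.
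\end{thm}

The full proof is in Appendix~\ref{sec:main}, and its idea is as follows. The walk is a Lipschitz function of the sequence of partial sums of its noise. Changing one noise term adds a constant vector to a \emph{tail} $\{k+1,\dots,T\}$ of that sequence. We smooth the test functional by adding an independent random vector of size at most $\eps$ on each dyadic block of indices. Let $L\approx\log_2T$ be the number of block lengths.
\begin{itemize}
\item Each index lies in at most $L$ blocks, so smoothing changes the functional by at most $L\eps$.
\item Each tail is a union of at most $L$ blocks, so the third derivative along a tail is $O(L^2/\eps^2)$.
\end{itemize}
Exchanging all $T$ steps therefore costs $O(L\eps+L^2\eps^{-2}T^{-1/2})$, which tends to zero for $\eps=T^{-1/6}$.

\section{Consequences for Non-Normal Diffusion Models}

The argument gives two further statements about samplers. Both are proved in Appendix~\ref{sec:cors}.

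\subsection{Changing the Increment Distribution}

The first compares two samplers with the same finite number of steps. It covers any two of the Gaussian, Laplace and uniform increments of \cite{li}, normalized as in Definition~\ref{defn:srw}.

\begin{cor}
\label{cor:rate}
Let $\overline{\bx}_T$ and $\overline{\bx}'_T$ come from two structured random walks with the same $\bff$, $g$ and $\bx_0$, both satisfying Assumptions~\ref{asm:lip}--\ref{asm:mom}. For every bounded $\varphi$ that is $1$-Lipschitz in the supremum norm,
\[
|\E\varphi(\overline{\bx}_T)-\E\varphi(\overline{\bx}'_T)|\le C\,T^{-1/6}(\log 2T)^{4/3},
\]
where $C$ depends only on $d$ and the constant $K$ in the assumptions.
\end{cor}

The exponent $1/6$ is familiar for sums without drift \cite{kmt,cd}. Here it comes with no additional argument.

\subsection{Non-Uniform Time Steps}
\label{sec:grids}

Samplers often space their time points unevenly. To cover this case, we let the size of the smoothing noise decrease with the length of the block.

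\begin{cor}
\label{cor:grid}
Theorem~\ref{thm:main} holds along any sequence of deterministic grids $0=t_0<\dots<t_T=1$ with $\max_k\Delta_k\to0$.
\end{cor}

\section{Comparison of Proofs}

Table~\ref{tab:routes} lists what the routes to Theorem~\ref{thm:main} require once the invariance principle for the noise is proved rather than quoted. The shortest earlier route that we know in $\R^d$ is the second. It applies the central limit theorem on a coarse grid, controls the path inside the cells by a maximal inequality and a moment bound, and finally refines the grid.

Our replacement lemma (Lemma~\ref{lem:swap}) does the work of all three stages, and its proof has the same steps as Lindeberg's proof of the first stage alone: mollify, expand to second order, and telescope. The only added ingredient is the pair of counting facts about dyadic blocks. In particular, we never estimate a moment, a maximum or a modulus of continuity of the walk. The only moments that appear are those of single steps.

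\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.25\textwidth}p{0.67\textwidth}}
\toprule
Route & Ingredients besides Gr\"onwall's inequality \\
\midrule
Tightness \cite{li} & Fourth moments of sums, Kolmogorov's criterion, Prokhorov's theorem, central limit theorem, mean-square analysis of the Euler scheme \\[3pt]
Coarse grid \cite{ek,donsker,cd} & Multivariate central limit theorem, maximal inequality, moment or tail bounds for sums, a second time scale \\[3pt]
Coupling \cite{choifan} & Skorokhod embedding (for scalar steps) or a strong approximation theorem \\[3pt]
Smooth functionals \cite{barbour,bj,brz} & Stein or Lindeberg expansion, followed by a separate convergence criterion or a tightness estimate \\[3pt]
This paper & Lindeberg expansion, binary expansion of an integer \\
\bottomrule
\end{tabular}
\caption{Ingredients of complete proofs of Theorem~\ref{thm:main}.}
\label{tab:routes}
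\end{table}

\section{Conclusion and Limitations}

We proved the Structured Invariance Principle by one replacement argument on whole paths. Like the theorem in \cite{li}, the proof concerns a diffusion coefficient that does not depend on the state. It uses third moments, whereas the classical route needs only second moments when the $\bz_k$ share one fixed law. Finally, we have not tracked the dependence of our constants on $d$, so Corollary~\ref{cor:rate} is not a practical error estimate at the dimension of images.

\appendix

\section{Proofs}

\subsection{Regularity Conditions}
\label{sec:reg}

There is a constant $K$ such that the following hold for all $\bx,\by\in\R^d$, all $t,t'\in[0,1]$, and all $k$ and $T$.

\begin{asm}[Lipschitz coefficients]
\label{asm:lip}
$|\bff(\bx,t)-\bff(\by,t)|\le K|\bx-\by|$ and $|g(t)-g(t')|\le K|t-t'|$.
\end{asm}

\begin{asm}[Linear growth]
\label{asm:growth}
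$|\bff(\bx,t)|\le K(1+|\bx|)$ and $|g(t)|\le K(1+t)$.
\end{asm}

\begin{asm}[Third moments]
\label{asm:mom}
$\E|\bz_k|^3\le K$.
\end{asm}

These are the assumptions of \cite{li}, except that a bound on fourth moments is imposed there. That bound implies Assumption~\ref{asm:mom} by Jensen's inequality.

The assumptions in \cite{li} are written without the time argument of $\bff$. Some regularity in time is implicit: for $d=1$, $g=0$ and $\bff(\bx,t)=\one_{\mathbb{Q}}(t)$, the walk moves at unit speed while the solution stands still. We ask only that $\bff$ be Borel, and continuous at $(\bx,t)$ for all $\bx$ and all $t$ outside a fixed Lebesgue null set. This includes time-independent drifts, drifts continuous in time, and schedules with finitely many jumps. Under these conditions Eq.~\eqref{eq:sde} has a unique solution, and its paths are continuous. Below, $C$ denotes constants that depend only on $d$ and $K$.

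\subsection{Main Result}
\label{sec:main}

We work with sequences $s=(s_1,\dots,s_T)\in(\R^d)^T$, normed by $\|s\|=\max_j|s_j|$. For $0\le k<T$, let $e_k$ be the indicator of the tail $\{k+1,\dots,T\}$. Then $\sum_k\xi_ke_k$ is the sequence of partial sums $(\xi_0+\dots+\xi_{j-1})_{j=1}^T$.

\medskip
\noindent\textbf{Theorem~\ref{thm:main}} (Structured Invariance Principle)\textbf{.} \emph{Under the regularity conditions, $\overline{\bx}_T$ converges in distribution to $\bx$ in $D$, for both the uniform and the Skorokhod metric.}

\begin{proof}
Let $\varphi:D\to\R$ be bounded and $1$-Lipschitz for $\|\cdot\|$. By Eq.~\eqref{eq:port}, we must show that $\E\varphi(\overline{\bx}_T)\to\E\varphi(\bx)$. By conditioning and bounded convergence, we may take $\bx_0$ to be deterministic. For a sequence $s$, let $\Psi(s)$ be the step path through the points
\begin{equation}
\by_0=\bx_0,\qquad \by_k=\bx_0+\sum_{i<k}\bff(\by_i,t_i)\Delta_i+s_k\quad(1\le k\le T).
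\label{eq:psi}
\end{equation}
We use two lemmas, which are proved afterwards.

\begin{lem}[Stability]
\label{lem:stab}
$\|\Psi(s)-\Psi(s')\|\le e^K\|s-s'\|$ for all $s,s'\in(\R^d)^T$.
\end{lem}

\begin{lem}[Replacement]
\label{lem:swap}
Let $\xi_0,\dots,\xi_{T-1},\eta_0,\dots,\eta_{T-1}$ be independent random vectors in $\R^d$ with $\beta:=\sum_k(\E|\xi_k|^3+\E|\eta_k|^3)<\infty$, such that $\xi_k$ and $\eta_k$ have the same mean and covariance for each $k$. Put $S=\sum_k\xi_ke_k$, $S'=\sum_k\eta_ke_k$ and $L=1+\lfloor\log_2T\rfloor$. For every $1$-Lipschitz $F:(\R^d)^T\to\R$,
\[
|\E F(S)-\E F(S')|\le C_d\,L^{4/3}\beta^{1/3},
\]
where $C_d$ depends only on $d$.
\end{lem}

Take $\bw$ independent of the $\bz_k$, and set
\[
\xi_k=g(t_k)\sqrt{\Delta_k}\,\bz_k,\qquad \eta_k=g(t_k)\big(\bw(t_{k+1})-\bw(t_k)\big).
\]
Both have mean zero, covariance $g(t_k)^2\Delta_k\mathbf{I}$, and third absolute moment at most $C\Delta_k^{3/2}$. Hence $\beta\le CT^{-1/2}$. Summing Eq.~\eqref{eq:walk} shows that $\overline{\bx}_T=\Psi(S)$. The lemmas, applied with $F=e^{-K}\varphi\circ\Psi$, give
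\begin{equation}
|\E\varphi(\overline{\bx}_T)-\E\varphi(\Psi(S'))|\le C\,L^{4/3}T^{-1/6}\longrightarrow0.
\label{eq:rate}
\end{equation}

It remains to show that $\|\Psi(S')-\bx\|\to0$ almost surely, since then $\E\varphi(\Psi(S'))\to\E\varphi(\bx)$. Let
\[
R_k=\bx(t_k)-\bx_0-\sum_{i<k}\bff(\bx(t_i),t_i)\Delta_i.
\]
By Eq.~\eqref{eq:psi}, $\Psi(R)$ is the step path through the points $\bx(t_k)$, so it converges uniformly to the continuous path $\bx$. By Lemma~\ref{lem:stab}, we need only check that $\|R-S'\|\to0$. Since $g$ is Lipschitz, integration by parts gives
\[
\int_{t_i}^{t_{i+1}}g(t)\dd\bw(t)-\eta_i=\int_{t_i}^{t_{i+1}}g'(t)\big(\bw(t_{i+1})-\bw(t)\big)\dd t.
\]
The integral form of Eq.~\eqref{eq:sde} therefore yields
\[
\|R-S'\|\le\sum_{i<T}\int_{t_i}^{t_{i+1}}\Big(|\bff(\bx(t),t)-\bff(\bx(t_i),t_i)|+K|\bw(t_{i+1})-\bw(t)|\Big)\dd t.
\]
Fix continuous sample paths $\bx$ and $\bw$. The right side is an integral over $[0,1]$ whose integrand is bounded uniformly in $T$ and tends to zero for almost every $t$. It tends to zero by bounded convergence.
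\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $\by_k,\by'_k$ be the points that Eq.~\eqref{eq:psi} assigns to $s,s'$, and let $\delta=\|s-s'\|$. If $|\by_i-\by'_i|\le\delta e^{Kt_i}$ for all $i<k$, then
\[
|\by_k-\by'_k|\le\delta+K\sum_{i<k}\delta e^{Kt_i}\Delta_i\le\delta+\delta\int_0^{t_k}Ke^{Kt}\dd t=\delta e^{Kt_k}.
\]
Since $\by_0=\by'_0$, the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
For each $\ell=0,\dots,L-1$, cut $\{1,\dots,T\}$ into consecutive blocks of length $2^\ell$, starting from the right and discarding any remainder. Let $\cB$ be the family of all these blocks. Then:
\begin{itemize}
\item[(a)] Each index lies in at most $L$ blocks.
\item[(b)] Each tail is a disjoint union of at most $L$ blocks, say $e_k=\sum_{I\in\cB_k}\one_I$.
\end{itemize}
For (b), write the length $T-k<2^L$ as a sum of distinct powers of two, and remove blocks of those lengths from the right, longest first.

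\medskip
\noindent\textbf{Step 1: Mollify.} Fix a smooth probability density $\rho$ supported in the unit ball of $\R^d$, and let $\eps>0$. For $u=(u_I)_{I\in\cB}$ with $u_I\in\R^d$, put
\[
U(u)=\sum_{I\in\cB}\eps\,u_I\one_I,\qquad p(u)=\prod_{I\in\cB}\rho(u_I),\qquad G(s)=\int F(s+U(u))\,p(u)\dd u.
\]
By (a), $\|U(u)\|\le L\eps$ wherever $p(u)>0$. Hence $|G-F|\le L\eps$.

\medskip
\noindent\textbf{Step 2: Expand.} Fix $k$ and $s$. By (b), adding $ve_k$ to $s$ has the same effect as adding $v/\eps$ to $u_I$ for each $I\in\cB_k$. Changing variables,
\[
G(s+ve_k)=\int F(s+U(u))\prod_{I\in\cB_k}\rho(u_I-v/\eps)\prod_{I\notin\cB_k}\rho(u_I)\dd u,\qquad v\in\R^d.
\]
This is a smooth function of $v$. Writing $\nabla_I$ for the gradient in $u_I$, its Hessian at $v=0$ is
\[
H_k(s)=\eps^{-2}\sum_{I,J\in\cB_k}\int F(s+U(u))\,\nabla_I\nabla_J^{\top}p(u)\dd u.
\]
The integral $\int|\nabla_I\nabla_J^{\top}p|$ equals $(\int|\nabla\rho|)^2$ if $I\ne J$ and $\int|\nabla^2\rho|$ if $I=J$. Let $c$ be the larger of these two numbers, which depends only on $d$. The sum has at most $L^2$ terms and $F$ is $1$-Lipschitz, so $H_k$ is Lipschitz in $s$ with constant $\Lambda=cL^2\eps^{-2}$.

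The Hessian at a general $v$ is $H_k(s+ve_k)$, which is $\Lambda$-Lipschitz in $v$ because $\|ve_k\|=|v|$. By Taylor's theorem, $G(s+ve_k)$ differs by at most $\Lambda|v|^3/6$ from a polynomial in $v$ of degree at most two. That polynomial has the same expectation at $\xi_k$ as at $\eta_k$. Thus, for every $s$,
\begin{equation}
|\E G(s+\xi_ke_k)-\E G(s+\eta_ke_k)|\le\frac{\Lambda}{6}\big(\E|\xi_k|^3+\E|\eta_k|^3\big).
\label{eq:one}
\end{equation}

\medskip
\noindent\textbf{Step 3: Telescope.} The sequence $Y_k=\sum_{i<k}\xi_ie_i+\sum_{i>k}\eta_ie_i$ is independent of $(\xi_k,\eta_k)$, and
\[
G(S)-G(S')=\sum_{k<T}\big[G(Y_k+\xi_ke_k)-G(Y_k+\eta_ke_k)\big].
\]
All terms are integrable because $G$ is Lipschitz. Condition the $k$th term on $Y_k$ and apply Eq.~\eqref{eq:one}. Together with Step 1, this gives
\[
|\E F(S)-\E F(S')|\le2L\eps+\frac{cL^2\beta}{6\eps^2}.
\]
The case $\beta=0$ is trivial. Otherwise, $\eps=(L\beta)^{1/3}$ proves the lemma with $C_d=2+c/6$.
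\end{proof}

This completes the proof of Theorem~\ref{thm:main}. If $\Psi$ interpolates the points $\by_k$ linearly, the same proof shows that the polygonal interpolation of the walk also converges to $\bx$.

\subsection{Consequences}
\label{sec:cors}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Eq.~\eqref{eq:rate} compares each walk with the same Gaussian walk $\Psi(S')$. Its constant does not depend on $\bx_0$, and its derivation uses no regularity of $\bff$ in time. Add the two bounds and use $L\le\log_2(2T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
Equal spacing was used only to obtain Eq.~\eqref{eq:rate}. So it suffices to show, for the same $\xi_k$, $\eta_k$ and $F$, that $|\E F(S)-\E F(S')|\le Ch^{1/12}$, where $h=\max_k\Delta_k$.

Let $\ell_k=\lceil\log_2(1/\Delta_k)\rceil$. Take $\cB$ to be the family of intervals $I=(a2^{-\ell},(a+1)2^{-\ell}]\subseteq(0,1]$ with $a$ an integer and level $0\le\ell\le\max_k\ell_k$. Read $\one_I$ as the sequence $(\one_I(t_j))_{j=1}^T$. The interval $[t_k,t_{k+1})$ contains a multiple $q$ of $2^{-\ell_k}$, and $t_j>q$ exactly when $j>k$. The binary expansion of $1-q$ splits $(q,1]$ into a family $\cB_k\subseteq\cB$ of intervals with distinct levels, all at most $\ell_k$. Thus $e_k=\sum_{I\in\cB_k}\one_I$ again.

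Now repeat the proof of Lemma~\ref{lem:swap}, with $\eps_I=\eps2^{-\ell/8}$ in place of $\eps$ on the intervals of level $\ell$. Step 1 gives $|G-F|\le\eps\sum_{\ell\ge0}2^{-\ell/8}\le C\eps$. In Step 2, the Lipschitz constant of $H_k$ is at most
\[
c\Big(\sum_{I\in\cB_k}\eps_I^{-1}\Big)^2\le C\eps^{-2}2^{\ell_k/4}\le C\eps^{-2}\Delta_k^{-1/4}.
\]
Since $\E|\xi_k|^3+\E|\eta_k|^3\le C\Delta_k^{3/2}$ and $\sum_k\Delta_k=1$, Step 3 gives
\[
|\E F(S)-\E F(S')|\le C\eps+C\eps^{-2}\sum_k\Delta_k^{5/4}\le C\eps+C\eps^{-2}h^{1/4}.
\]
Take $\eps=h^{1/12}$.
\end{proof}

\end{document}
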